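# The Price of Polynomial Time for Decision Tree Learning in IBMDPs with Noisy Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A Decision Tree (DT) is easy to inspect when it performs few tests. Iterative Bounding Markov Decision Processes (IBMDPs) turn the trade-off between tests and accuracy into a Reinforcement Learning (RL) problem. For classification tasks, dynamic programming solves this problem in time exponential in the depth of the tree. We determine, up to logarithmic factors, how much deeper the tree must be in the worst case if each decision is computed in polynomial time. We assume that each feature measurement fails independently with a constant probability, and that a simulator can sample inputs conditioned on measured or noise-free feature values. The joint distribution of the $d$ discrete noise-free features and the label is arbitrary. Let $\mathcal I$ be the mutual information between two random halves of the noise-free features. For a fixed number of classes, we give a greedy actor that comes within $\varepsilon$ of the accuracy of every tree reading $k$ features on average, and that reads $O(k(1+\mathcal I)/\varepsilon^2)$ features on average. Conversely, every algorithm with polynomially many simulator calls needs $\Omega(k\mathcal I/\log^3 d)$ reads on some tasks. The upper bound rests on an influence inequality for DTs with noisy reads that requires no independence between the features.

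## 1. Introduction

A DT justifies each prediction by the tests on one path, and this justification is useful only when the path is short. Finding a tree that is both accurate and shallow is a hard discrete problem. Greedy algorithms such as CART (Breiman et al., 1984) are fast, but they overlook features that matter only in combination.

IBMDPs (Topin et al., 2021) offer another route. An agent pays for each test of a hidden input and then predicts its class, and a deterministic reactive policy of this agent is a DT. Kohler et al. (2023) observed that deep actor-critic algorithms fail on very small IBMDPs. They also showed that, for classification, the problem is a fully observable MDP that can be solved exactly. This MDP has up to $(2pd)^M$ states for $d$ features, $p$ thresholds and depth $M$. They name this growth as a main limitation, and ask whether tree search or deep RL can overcome it.

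We ask the question for all algorithms at once. If some tree reaches a given accuracy by reading $k$ features, how many features must an actor read to match it, when the actor has only polynomial time per decision?

Earlier answers concern special distributions. For uniform binary features, Blanc et al. (2022) obtain depth of order $k^3$, with an error within a constant factor of the best one plus $\varepsilon$. Their analysis uses the inequality of O'Donnell, Saks, Schramm and Servedio (2005), known as OSSS, which is stated for independent features. We treat arbitrary distributions, with noisy measurements and a conditional simulator (Sec. 2). The answer is governed by the mutual information $\mathcal I$ between two random halves of the features. Our contributions are the following.

**Sec. 3.** We define a greedy actor whose critic sees the hidden input through a random mask, and we bound its number of reads in terms of $\mathcal I$.

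**Sec. 4.** We prove an inequality of OSSS type for noisy reads, valid for every joint distribution of features and label. Its dependence on the noise rate is optimal.

**Sec. 5.** For a constant noise rate and a fixed number of classes, we show that the actor matches every tree with $k$ expected reads, up to $\varepsilon$, using $O(k(1+\mathcal I)/\varepsilon^2)$ expected reads. Without noise we obtain a weaker bound, cubic in $k$.

**Sec. 6.** We show that no algorithm with polynomially many simulator calls improves the factor $1+\mathcal I$ by more than $O(\log^3 d)$ in the worst case.

**For classification with noisy features and a conditional simulator, polynomial time costs a factor of about $1+\mathcal I$ in depth. A greedy actor achieves this factor, and neither deep RL nor tree search can substantially improve it in the worst case.**

## 2. Preliminaries

All random variables take finitely many values. Logarithms, entropies $H$ and mutual informations $I$ are in base $e$. For distributions $\mu,\mu'$ we write $\mathrm{TV}(\mu,\mu')$ for the total variation distance, and
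$$h^2(\mu,\mu')=\sum_i\big(\sqrt{\mu_i}-\sqrt{\mu'_i}\big)^2$$
for the squared Hellinger distance. Recall that $h$ is a metric, that $h^2$ is convex, and that $h^2(\mu,\mu')\le \mathrm{KL}(\mu\|\mu')$.

### 2.1. IBMDPs of classification tasks

A task is a distribution over inputs $\phi=(\phi_1,\dots,\phi_d)$ and labels $y\in\mathcal A$. Each feature takes one of $s$ values on a regular grid in $[0,1]$, where $s$ is a power of two.

In the IBMDP, the input is hidden. An Information-Gathering Action (IGA) compares a feature to a threshold and earns $\zeta$. A base action predicts a class, earns $\pm1$, and draws a new input. The average reward per step of a tree $T$ is therefore
$$\zeta+\frac{2\,\mathrm{acc}(T)-1-\zeta}{1+\mathrm{depth}(T)},$$
where $\mathrm{acc}$ is the accuracy and $\mathrm{depth}$ the expected number of IGAs. We study accuracy and depth directly.

With $p=1$, a sequence of $\log_2 s$ IGAs reveals a feature. We call this *reading* the feature. The *cost* $c(T)$ is the expected number of distinct features tested by $T$. Every DT has $c(T)\le\mathrm{depth}(T)$, and the trees we build have depth $c(T)\log_2 s$.

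An *observation* $o$ lists the features read so far and their values. We write $U(o)$ for the set of unread features.

### 2.2. Noisy features and simulators

We assume that $\phi_j$ is a measurement of a noise-free feature $x_j$. The law of $(x_1,\dots,x_d,y)$ is arbitrary.

**Noise.** The task has *noise rate* $\rho$ if, given $(x,y)$, the measurements are independent and
$$\phi_j\sim(1-\rho)\,L_j(\cdot\mid x_j)+\rho\,\xi_j$$
for some channels $L_j$ and distributions $\xi_j$. In words, each measurement ignores $x_j$ with probability $\rho$. Values missing completely at random and independent bit flips are examples. All trees act on $\phi$, both ours and those we compare with.

**Simulator.** A *call* specifies values, of positive probability, for any subset of the variables $x_j$ and $\phi_j$. It returns a sample of $(x,\phi,y)$ from the conditional law, and counts as one unit of time.

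As in asymmetric actor-critic methods (Pinto et al., 2018; Baisero & Amato, 2022), hidden variables are available only in simulation. Given the channels, a simulator is easy to implement for a finite dataset. It is also easy for an explicit mixture of product distributions labelled by a black-box classifier.

### 2.3. Cut information

Let $S$ be a uniformly random subset of $\{1,\dots,d\}$. The *cut information* of the task is
$$\mathcal I=\mathbb E_S\, I(x_S;x_{S^c}).$$
For every auxiliary variable $z$ we have $I(x_S;x_{S^c})\le I(z;x)+I(x_S;x_{S^c}\mid z)$. Moreover, $I(x_S;x_{S^c})$ is at most the KL divergence from the law of $x$ to any product distribution. Hence:

- $\mathcal I=0$ for independent features;
- $\mathcal I\le\log n$ for a dataset of $n$ examples, or a mixture of $n$ product distributions;
- $\mathcal I\le\log (nC)$ for a mixture of $n$ distributions, each with density at most $C$ with respect to some product distribution.

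## 3. An asymmetric actor-critic with a masked critic

### 3.1. The algorithm

Fix a masking rate $q\in(0,1/2]$. Let $o$ be an observation and $j\in U(o)$. Let $V$ contain each other unread feature independently with probability $1-q$. The critic gives feature $j$ the score
$$\theta_j(o)=\mathbb E\Big[h^2\big(P(\phi_j\mid o,x_V,y),\;P(\phi_j\mid o)\big)\,\Big|\,o\Big],\tag{1}$$
where the expectation is over $V$ and $(x_V,y)$. The score measures how well the label and the unmasked features predict $\phi_j$.

If everything were masked, the score would be a marginal criterion like that of CART, and it would vanish on the XOR of two uniform bits. If nothing were masked, a noise-free parity of all $d$ features would make the actor read all of them.

**Alg. 1** takes a threshold $\eta\in(0,1]$ and acts as follows at observation $o$.

1. Estimate each $\theta_j(o)$ and each $P(y=a\mid o)$ within $\eta/2$.
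2. If the largest estimated score is at least $3\eta/2$, read that feature.
3. Otherwise, predict the class with the largest estimated probability.

The decision at $o$ is computed when $o$ is first reached, and is then stored. This defines a deterministic reactive policy, and hence a DT $T_\eta$. The whole tree may be large, but one prediction needs at most $d+1$ decisions.

**Proposition 3.1.** *Step 1 can be implemented in time $\mathrm{poly}(d,s,|\mathcal A|,1/\eta,\log(1/\beta))$ so that, with probability at least $1-\beta$, the estimates are accurate at all observations simultaneously.*

All proofs are in Appendix A.

### 3.2. The actor reads few features

A feature with a large score carries information across the cut between masked and unmasked variables. Reading it uses up part of this information, and the initial amount is at most $\mathcal I+\log|\mathcal A|$.

**Lemma 3.2.** *For any noise rate, including zero, if all estimates are accurate then*
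$$c(T_\eta)\le\frac{\mathcal I+\log|\mathcal A|}{q\,\eta}.$$

## 4. Understanding when the actor can stop

The difficulty is to show that stopping is safe. The scores describe single features at the current observation. A competing tree can use its first reads to reach an observation where some score is much larger, and then repeat this. The next theorem limits what such a tree can achieve.

**Theorem 4.1.** *Let $(u_1,\dots,u_d,y)$ have an arbitrary joint law $P$, and let $r\in(0,1]$. Given $(u,y)$, let the $\phi_j$ be independent, with laws $(1-r)L_j(\cdot\mid u_j)+r\xi_j$. For arbitrary distributions $\nu_j$, set*
$$\theta_j=\mathbb E\,h^2\big(P(\phi_j\mid u_{-j},y),\,\nu_j\big).$$
*Consider a tree that reads coordinates of $\phi$, each at most once per path, and let $\ell$ be the leaf it reaches. When the tree is run on an input drawn from $\nu=\nu_1\otimes\dots\otimes\nu_d$, let $\nu_\ell$ be the law of its leaf and $\delta_j$ the probability that it reads $j$. Then*
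$$\mathrm{TV}\big(P_{\ell,y},\;\nu_\ell\otimes P_y\big)^2\;\le\;\frac{18}{r}\sum_{j}\delta_j\,\theta_j .$$

When the right-hand side is small, the tree learns almost nothing about $y$, since its run could be simulated without looking at the input.

The important point is that *squared* distances add up. Replacing the reads one by one and applying the triangle inequality would give $k^2\max_j\theta_j$ for a tree of depth $k$. Theorem 4.1 gives order $k\max_j\theta_j$ when $r$ is constant.

The proof tracks the dependence between the path and all the variables not yet read. Each read can increase this dependence through a cross term with the dependence already present. The noise removes a fixed fraction of the part carried by the feature being read, and this loss pays for the cross term.

The factor $1/r$ cannot be improved.

**Proposition 4.2.** *For arbitrarily small $r$, there are instances of Theorem 4.1 with $\mathrm{TV}(P_{\ell,y},\nu_\ell\otimes P_y)\ge1/8$ and $\sum_j\delta_j\theta_j=O(r)$.*

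We apply Theorem 4.1 with $u$ equal to the masked input of the critic. If the mask accounts for only half of the noise, the other half is left for the theorem.

**Lemma 4.3.** *Suppose the noise rate is $2q$, and $\theta_j(o)\le2\eta$ for all $j\in U(o)$. Then every DT $T$ satisfies*
$$\mathrm{acc}(T\mid o)\le\max_{a}P(y=a\mid o)+17\sqrt{\eta\,c(T\mid o)/q},$$
*where accuracy and cost are conditioned on $o$.*

## 5. Learning decision trees in polynomial time

**Theorem 5.1.** *Consider a task with noise rate $\rho>0$, and run Alg. 1 with $q=\rho/2$. With probability at least $1-\beta$, the tree $T_\eta$ satisfies the bound of Lemma 3.2, and for every DT $T$,*
$$\mathrm{acc}(T_\eta)\ge\mathrm{acc}(T)-17\sqrt{\eta\,c(T)/q}-\eta .$$
*In particular, let $k\ge1$, $\varepsilon\in(0,1]$ and $\eta=q\varepsilon^2/(1156k)$. Then*
$$\mathrm{acc}(T_\eta)\ge\max_{T:\,c(T)\le k}\mathrm{acc}(T)-\varepsilon,\qquad c(T_\eta)\le\frac{4624\,k\,(\mathcal I+\log|\mathcal A|)}{\rho^2\varepsilon^2},$$
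*and each prediction takes time $\mathrm{poly}(d,s,|\mathcal A|,k,1/\rho,1/\varepsilon,\log(1/\beta))$, given the simulator.*

Nothing is assumed about how the label depends on the features, and the algorithm does not need to know $\mathcal I$. For fixed $\rho$, $\varepsilon$ and $|\mathcal A|$, the cost is $O(k)$ for independent features and $O(k\log n)$ for a mixture of $n\ge2$ product distributions.

With exact scores and fixed tie-breaking, the feature chosen at a node does not depend on $\eta$. The trees $T_\eta$ are then prunings of one greedy tree. Kohler et al. (2023) found that optimal trees for different values of $\zeta$ can use unrelated features. Theorem 5.1 shows that a single nested family nevertheless follows the whole trade-off, within the stated factor.

The same algorithm applies without noise, with a smaller masking rate.

**Proposition 5.2.** *Suppose $\phi=x$, and let $k\ge1$ and $\varepsilon\in(0,1]$. Run Alg. 1 with $q=\varepsilon/(4k)$ and $\eta=q\varepsilon^2/(4624k)$. With probability at least $1-\beta$,*
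$$\mathrm{acc}(T_\eta)\ge\max_{T:\,c(T)\le k}\mathrm{acc}(T)-\varepsilon,\qquad c(T_\eta)=O\big(k^3(\mathcal I+\log|\mathcal A|)/\varepsilon^4\big).$$

## 6. Limits of polynomial-time algorithms

Alg. 1 reads features that depend on each other even when they seem unrelated to the label. In the worst case, such reads cannot be avoided.

A *learner* is any randomized algorithm that calls the simulator, reads features of a fresh input, and predicts its label. It may call the simulator both during training and between reads, and its computation is unlimited. This includes actor-critic methods with omniscient critics, tree search, and their combinations.

**Theorem 6.1.** *Let $\rho\in[0,1/2]$. Let $Q\ge8$ be a power of two, let $\kappa\ge40$ be an integer, and let $m\ge\kappa$ be even. Set*
$$d=8mQ\kappa,\qquad k=\kappa^2Q,\qquad \mathcal I_0=m\log Q .$$
*There is a random task with $d$ binary features, two classes and noise rate $\rho$ such that:*

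1. *It always has $\mathcal I\le\mathcal I_0$, and some tree of depth at most $k$ has accuracy at least $0.99$.*
2. *Every learner that makes at most $2^{\kappa/8}-1$ simulator calls, and whose expected number of reads is at most*
$$\frac{mQ}{120}=\frac{k\,\mathcal I_0}{120\,\kappa^2\log Q},$$
*has expected accuracy below $2/3$.*

Against a learner with $\mathrm{poly}(d)$ calls, it suffices to take $\kappa=O(\log d)$. That learner then needs $\Omega(k\mathcal I_0/\log^3d)$ reads. The parameters $Q$ and $m$ let $k$ and $\mathcal I_0$ vary independently above polylogarithmic values. Thus, for constant $\rho\le1/2$ and $\varepsilon\le1/4$, Theorem 5.1 is optimal in both $k$ and $\mathcal I$ up to logarithmic factors.

In the construction, the features encode a codeword, and the label is a random function of a few secret symbols. The optimal tree reads only these symbols. A learner cannot tell which symbols they are, so it has to identify the whole codeword.

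## 7. Related work

**Decision trees with RL.** Topin et al. (2021) introduced IBMDPs and trained them with critics that see the hidden input. Kohler et al. (2023) gave the exact reduction for classification. Kohler et al. (2025) speed up the dynamic program by restricting the candidate splits. Its running time remains exponential in the depth.

**Greedy trees with guarantees.** Splitting on influential variables gives quadratic depth when the label is computed by a small tree. This was shown for uniform features by Blanc et al. (2020b), and for product distributions by Soltani Moakhar et al. (2026). Smoothing the criterion by noise is due to Blanc et al. (2020a), and Blanc et al. (2022) proved the cubic agnostic bound quoted in Sec. 1. That work is the closest to ours, and the score (1) adapts its criterion to dependent features. These papers treat noise-free features, so their bounds should be compared with Proposition 5.2.

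Blanc et al. (2023) define influences of variables on a distribution and estimate them by conditional sampling. They treat distributions whose mass function is a depth-$k$ tree, in time exponential in $k$.

For explicit lists of hypotheses, greedy test selection has logarithmic approximation ratios (Golovin et al., 2010; Cicalese et al., 2014). Chen et al. (2015) treat noisy tests that are independent given the target. A comparable logarithm appears here through $\mathcal I\le\log n$.

**Influence inequalities.** O'Donnell et al. (2005) and Schramm & Steif (2010) relate influences and Fourier weights to the probabilities $\delta_j$ under product measures. Duminil-Copin et al. (2019) extend OSSS to monotonic measures. Theorem 4.1 is in the spirit of these results. It assumes noisy reads and places no condition on the measure.

Our proofs borrow three familiar ideas:

- additivity of squared Hellinger distances along adaptive processes (Jayram, 2009; Foster et al., 2021);
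- contraction of information by noise (Evans & Schulman, 1999);
- conditioning on variables to remove dependence (Montanari, 2008; Raghavendra & Tan, 2012).

The lower bound uses a standard collision argument for random functions.

## 8. Discussion

**Scaling.** Theorem 5.1 replaces the exponential state space by polynomial work per prediction. The constants are large, and we make no claim about practical performance. The simulator is stronger than access to independent samples. When it is built from a dataset, the guarantee concerns that dataset's distribution. Also, $\mathcal I$ can be of order $d$ for simple distributions such as Markov chains, and the bound is then uninformative. By Theorem 6.1, better bounds for such tasks must use more than the value of $\mathcal I$.

**Noise-free features.** Without noise, our upper bound has order $k^3(1+\mathcal I)$ and our lower bound has order $k\mathcal I$ up to logarithms. The dependence on $\mathcal I$ matches, but we do not settle the dependence on $k$.

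**Beyond supervised learning.** We use the fact that the distribution of inputs does not depend on the policy. Our results therefore do not solve IBMDPs with sequential base tasks. The lower bound does apply to that class, since it contains the classification tasks.

## 9. Conclusion

We studied IBMDPs of classification tasks with noisy features, accessed through a conditional simulator. For a constant noise rate and accuracy loss, polynomial time increases the number of features read by a worst-case factor of $1+\mathcal I$, up to logarithms. A greedy actor with a masked critic attains this factor. Its analysis rests on an influence inequality that holds under any dependence between the features.

## A. Proofs

### A.1. Proposition 3.1: estimating the scores

Let $\pi$ be the law of $(\phi_j,y)$ given $(o,x_V)$, and let $\pi_y$ be its second marginal. Let $\nu_j=P(\phi_j\mid o)$. Summing over $y$ in (1) gives
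$$\theta_j(o)=\mathbb E\big[h^2(\pi,\nu_j\otimes\pi_y)\mid o\big].$$

Draw $V$, and draw $x$ given $o$. Form an empirical law $\hat\pi$ from $n$ calls given $(o,x_V)$, and an empirical law $\hat\nu_j$ from $n$ calls given $o$. Let $Z=h^2(\hat\pi,\hat\nu_j\otimes\hat\pi_y)\in[0,2]$.

An empirical law $\hat\mu$ of a distribution $\mu$ on at most $s|\mathcal A|$ points satisfies
$$\mathbb E\,h^2(\hat\mu,\mu)\le\mathbb E\sum_{i:\mu_i>0}\frac{(\hat\mu_i-\mu_i)^2}{\mu_i}\le\frac{s|\mathcal A|}n .$$
By the triangle inequality, $\sqrt Z$ differs from $h(\pi,\nu_j\otimes\pi_y)$ by at most $h(\hat\pi,\pi)+h(\hat\nu_j,\nu_j)+h(\hat\pi_y,\pi_y)$. Since $h\le\sqrt2$, we get
$$|\mathbb EZ-\theta_j(o)|\le9\sqrt{s|\mathcal A|/n}.$$
This is at most $\eta/4$ for $n=\lceil1296\,s|\mathcal A|/\eta^2\rceil$.

By Hoeffding's inequality, the mean of $O(\eta^{-2}\log(1/\beta'))$ independent copies of $Z$ is within $\eta/2$ of $\theta_j(o)$, except with probability $\beta'$. The same number of calls estimates a class probability. There are at most $(s+1)^d$ observations, so we take $\beta'=\beta/((d+|\mathcal A|)(s+1)^d)$ and apply a union bound. $\square$

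### A.2. Lemma 3.2: number of reads

Let $W$ contain each element of $U(o)$ independently with probability $q$, and define
$$\Psi(o)=\mathbb E_W\,I\big(\phi_W;\;x_{U(o)\setminus W},\,y\;\big|\;o\big)\ge0 .$$
Fix $j\in U(o)$. Write $W'=W\setminus\{j\}$ and $V=U(o)\setminus(W'\cup\{j\})$.

If $j\in W$, the chain rule gives
$$I(\phi_j,\phi_{W'};x_V,y\mid o)=I(\phi_j;x_V,y\mid o)+I(\phi_{W'};x_V,y\mid o,\phi_j).$$
If $j\notin W$, then since $\phi_j$ is generated from $x_j$ by independent noise,
$$I(\phi_{W'};x_j,x_V,y\mid o)\ge I(\phi_{W'};\phi_j,x_V,y\mid o)\ge I(\phi_{W'};x_V,y\mid o,\phi_j).$$

The event $j\in W$ has probability $q$ and is independent of $W'$. Let $o'$ be the observation after reading $j$. Averaging the two cases and using $\mathrm{KL}\ge h^2$,
$$\Psi(o)-\mathbb E[\Psi(o')\mid o]\ge q\,\mathbb E_V I(\phi_j;x_V,y\mid o)\ge q\,\theta_j(o).$$
Alg. 1 reads $j$ only when $\theta_j(o)\ge\eta$. Summing over the nodes of $T_\eta$, weighted by their probabilities, gives $q\eta\,c(T_\eta)\le\Psi(o_0)$, where $o_0$ is the root.

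By data processing and the chain rule,
$$\Psi(o_0)\le\mathbb E_WI(x_W;x_{W^c})+\log|\mathcal A| .$$
Let $S_t$ contain each feature independently with probability $t$, and let $f(t)=\mathbb E\,H(x_{S_t})$. Then
$$f''(t)=-\sum_{i\ne j}\mathbb E\,I(x_i;x_j\mid x_{S_t\setminus\{i,j\}})\le0 .$$
Hence $\mathbb E_WI(x_W;x_{W^c})=f(q)+f(1-q)-f(1)\le2f(1/2)-f(1)=\mathcal I$. $\square$

### A.3. Theorem 4.1: the influence inequality

Let $G(a,b)=2ab/(a+b)$ for $a,b\ge0$, with $G(0,0)=0$. This function is concave and homogeneous of degree one, hence superadditive.

For fixed $a,b>0$ and two distributions $\mu,\mu'$, define
$$\Lambda(\mu,\mu')=G(a,b)-\sum_iG(a\mu_i,b\mu'_i)=2\Big(\frac{ab}{a+b}\Big)^2\sum_i\frac{(\mu_i-\mu'_i)^2}{a\mu_i+b\mu'_i},\tag{2}$$
with the convention $0/0=0$. To check the second equality, toss a coin with odds $a:b$, and draw $i$ from $\mu$ or $\mu'$ accordingly. By the law of total variance, both expressions equal $2(a+b)$ times the variance of the posterior probability $a\mu_i/(a\mu_i+b\mu'_i)$.

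**Contraction.** Let $K=(1-r)L+r\xi$ be a channel as in the theorem. Superadditivity of $G$ gives $\Lambda(L\mu,L\mu')\le\Lambda(\mu,\mu')$. Also, $\Lambda$ is jointly convex and $\Lambda(\xi,\xi)=0$. Therefore
$$\Lambda(K\mu,K\mu')\le(1-r)\Lambda(\mu,\mu').\tag{3}$$

**Lipschitz bound.** Fix $\mu_i\ge0$. For $t\ge0$, let $D=a\mu_i+bt^2$ and $g(t)=(\mu_i-t^2)/\sqrt D$. For $t>0$,
$$g'(t)=-\frac t{\sqrt D}\Big(2+\frac{b(\mu_i-t^2)}D\Big).$$
We have $t/\sqrt D\le1/\sqrt b$ and $|\mu_i-t^2|/D\le\max(1/a,1/b)$. Hence
$$\frac{ab}{a+b}\,|g'(t)|\le\sqrt b\;\frac{2a+\max(a,b)}{a+b}\le3\sqrt b .$$
By (2), $\sqrt{\Lambda(\mu,\mu')/2}$ is the Euclidean norm of the vector with coordinates $\frac{ab}{a+b}g(\sqrt{\mu'_i})$. So for all $\mu,\mu',\mu''$,
$$\sqrt{\Lambda(\mu,\mu'')}\le\sqrt{\Lambda(\mu,\mu')}+\sqrt{18b}\;h(\mu',\mu'').\tag{4}$$

Combining (3), (4) and the Cauchy–Schwarz inequality, for any distribution $\nu_j$,
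$$\Lambda(K\mu,\nu_j)\le\Big(\sqrt{(1-r)\Lambda(\mu,\mu')}+\sqrt{18b}\;h(K\mu',\nu_j)\Big)^2\le\Lambda(\mu,\mu')+\frac{18b}r\,h^2(K\mu',\nu_j).\tag{5}$$

**A potential on the nodes.** For a node $v$, let $U(v)$ be the set of coordinates not read before $v$. Let $\nu(v)$ be the probability of reaching $v$ under $\nu$. Define
$$F(v)=\sum_wG\big(P(v,w),\;\nu(v)P(w)\big).$$
Here $w$ ranges over the values of $(u_{U(v)},y)$, and $P(v,w)$ is the probability of $w$ jointly with reaching $v$. At the root, $F=1$.

Suppose $v$ reads $j$, and let $K$ be the channel of $\phi_j$. Fix a value $w$ of $(u_{U(v)\setminus\{j\}},y)$, and set
$$a=P(v,w),\qquad b=\nu(v)P(w),\qquad\mu=P(u_j\mid v,w),\qquad\mu'=P(u_j\mid w).$$
If $ab=0$, then $w$ contributes nothing to $F(v)$ or to the children of $v$. Otherwise:

- Its contribution to $F(v)$, summed over the values of $u_j$, is $G(a,b)-\Lambda(\mu,\mu')$.
- Given $(v,w)$, the law of $\phi_j$ is $K\mu$. So its total contribution to the children is $G(a,b)-\Lambda(K\mu,\nu_j)$.

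Note that $K\mu'=P(\phi_j\mid w)$. Applying (5) and summing over $w$,
$$F(v)-\sum_{v'\text{ child of }v}F(v')\le\frac{18}r\,\nu(v)\sum_wP(w)\,h^2\big(P(\phi_j\mid w),\nu_j\big)\le\frac{18}r\,\nu(v)\,\theta_j .$$
The last step uses the convexity of $h^2$, since $w$ is a function of $(u_{-j},y)$.

The sum of $\nu(v)$ over the nodes that read $j$ is $\delta_j$. Summing over all internal nodes therefore gives
$$1-\sum_{\text{leaves }\ell}F(\ell)\le\frac{18}r\sum_j\delta_j\theta_j .\tag{6}$$

**From the potential to total variation.** Let $A=P_{\ell,y}$ and $B=\nu_\ell\otimes P_y$. Summing out $u$ and using superadditivity gives $\sum_\ell F(\ell)\le\sum_iG(A_i,B_i)$. By the Cauchy–Schwarz inequality,
$$1-\sum_iG(A_i,B_i)=\sum_i\frac{(A_i-B_i)^2}{2(A_i+B_i)}\ge\mathrm{TV}(A,B)^2 .$$
Together with (6), this proves the theorem. $\square$

### A.4. Proposition 4.2: the factor $1/r$ is necessary

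Index the variables by the vertices of a complete binary tree of height $k$. Each internal vertex holds an independent uniform bit, which points to one of its children. Let $R(v)$ be the largest $i$ such that the $i$ nearest ancestors of $v$ all point towards $v$. Then $P(R(v)\ge i)\le2^{-i}$.

Let $y$ be an independent uniform sign. Given $y$ and the pointers, each bottom vertex $v$ holds an independent sign with mean $yR(v)/(2k)$. Let $\phi_j$ equal $u_j$, except that it is erased with probability $r=1/(2k+2)$. Let $\nu_j$ be the law of $\phi_j$. Each $u_j$ is marginally uniform.

Consider the DT that follows the pointers from the top, reads the final sign, and stops at any erasure. Under both $P$ and $\nu$, it meets no erasure with probability $(1-r)^{k+1}\ge1/2$. In that case the final sign equals $y$ with probability $3/4$ under $P$, and with probability $1/2$ under $\nu_\ell\otimes P_y$. So the total variation distance is at least $1/8$.

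Flipping the pointer at $v$ changes the means of exactly two signs, each by $(R(v)+1)/(2k)$. All means lie in $[-1/2,1/2]$. Hence, given $y$ and the other variables, the log-odds of this pointer are at most $2(R(v)+1)/k$ in absolute value. A bottom sign has conditional mean of absolute value $R(v)/(2k)$. In both cases
$$\theta_v=O\big(\mathbb E(R(v)+1)^2/k^2\big)=O(1/k^2).$$
Since $\sum_j\delta_j\le k+1$, we get $\sum_j\delta_j\theta_j=O(r)$. $\square$

### A.5. Lemma 4.3: stopping is safe

We work conditionally on $o$, with the features in $U(o)$.

**The masked input.** Let $u_j=x_j$ with probability $1-q$, and $u_j=\bot$ otherwise, independently. Extend $L_j$ by $L_j(\cdot\mid\bot)=\xi_j$, and set $r=q/(1-q)\in[q,1]$. Draw $\phi_j$ from $(1-r)L_j(\cdot\mid u_j)+r\xi_j$.

Since $(1-r)(1-q)=1-2q$, this gives the correct law of $(x,\phi,y)$. With $\nu_j=P(\phi_j\mid o)$, the quantities $\theta_j$ of Theorem 4.1 are exactly the scores $\theta_j(o)$.

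**Truncating the tree.** We may assume that $T$ skips the features known from $o$, and reads each other feature completely when it first tests it. This changes no prediction and does not increase the cost.

Cut each path of $T$ at its first internal node $v$ with $P(v)<\nu(v)/2$. Every remaining internal node satisfies $\nu(v)\le2P(v)$. So the truncated tree has $\sum_j\delta_j\le2\,c(T\mid o)$. Its total variation distance $\Delta$ in Theorem 4.1 therefore satisfies
$$\Delta^2\le72\,\eta\,c(T\mid o)/q .$$

Let $E$ be the event of reaching a cut node. Then $P(E)\le\nu(E)/2$, so $P(E)\le\nu(E)-P(E)\le\Delta$.

Under $\nu_\ell\otimes P_y$, the probability of reaching an original leaf that predicts $y$ is at most $\max_aP(y=a\mid o)$. Under $P$ it is larger by at most $\Delta$. Hence
$$\mathrm{acc}(T\mid o)\le\max_aP(y=a\mid o)+2\Delta ,$$
and $2\sqrt{72}<17$. $\square$

### A.6. Theorem 5.1: guarantee with noisy features

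Assume that all estimates are accurate, which has probability at least $1-\beta$ by Proposition 3.1. Lemma 3.2 gives the cost bound.

At each leaf $o$ of $T_\eta$, all scores are at most $2\eta$, and the predicted class has probability at least $\max_aP(y=a\mid o)-\eta$. By Lemma 4.3,
$$\mathrm{acc}(T\mid o)\le\mathrm{acc}(T_\eta\mid o)+\eta+17\sqrt{\eta\,c(T\mid o)/q}.$$
The leaves partition the inputs, so $\sum_oP(o)\,c(T\mid o)=c(T)$. Averaging over $o$ with Jensen's inequality gives the accuracy bound.

For $\eta=q\varepsilon^2/(1156k)$ and $c(T)\le k$, both error terms are at most $\varepsilon/2$. Substituting this $\eta$ and $q=\rho/2$ in Lemma 3.2 gives the stated cost. The running time follows from Proposition 3.1. $\square$

### A.7. Proposition 5.2: guarantee without noise

Assume again that all estimates are accurate. Lemma 3.2 gives the cost bound.

Fix a leaf $o$. For the analysis only, let $\phi'$ be obtained by erasing each unread feature independently with probability $2q$. These measurements have noise rate $2q$, and their scores are $(1-2q)\theta_j(o)\le2\eta$.

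Let $T'$ follow $T$ on $\phi'$, and predict an arbitrary class at the first erasure. Then
$$c(T'\mid o)\le c(T\mid o),\qquad\mathrm{acc}(T'\mid o)\ge\mathrm{acc}(T\mid o)-2q\,c(T\mid o).$$
Apply Lemma 4.3 to $T'$, in the task conditioned on $o$, and average as in Sec. A.6. For $c(T)\le k$ this gives
$$\mathrm{acc}(T)-\mathrm{acc}(T_\eta)\le2qk+17\sqrt{\eta k/q}+\eta\le\frac\varepsilon2+\frac\varepsilon4+\frac\varepsilon4 .\qquad\square$$

### A.8. Theorem 6.1: the lower bound

**The task.** Fix linear forms $\lambda_1,\dots,\lambda_{8m}$ on $\mathbb F_Q^m$ such that every $z\neq0$ has $\lambda_i(z)\ne0$ for at least a quarter of the indices. Such forms exist, because uniformly random forms fail with probability at most $Q^m2^{8m}Q^{-6m}<1$.

Let $z$ be uniform in $\mathbb F_Q^m$. The noise-free features are
$$x_{i,a,t}=\mathbf 1[\lambda_i(z)=a],\qquad i\le8m,\quad a\in\mathbb F_Q,\quad t\le\kappa .$$
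Each measurement is replaced by $0$ with probability $\rho$. We have $\mathcal I\le H(z)=\mathcal I_0$.

Draw independent uniform indices $i_1,\dots,i_\kappa$, and a uniformly random function $f:\mathbb F_Q^\kappa\to\{0,1\}$. The *key* of $z$ is $(\lambda_{i_1}(z),\dots,\lambda_{i_\kappa}(z))$. The label of $z$ is the value of $f$ at its key.

A tree that reads the at most $\kappa^2Q$ features with $i\in\{i_1,\dots,i_\kappa\}$ finds the key, unless all $\kappa$ copies of one of its symbols fail. This has probability at most $\kappa2^{-\kappa}<0.01$, which proves the first claim.

**Simplifying the learner.** The law of $(z,x,\phi)$ is the same in all these tasks. A simulator call can therefore be emulated by sampling $(z,x,\phi)$ from the conditional law and asking for the label of $z$. So we may assume that the learner makes at most $N$ *label queries*, with $N+1\le2^{\kappa/8}$. We may also let it read noise-free features, since it can add the noise itself.

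Let $z^*$ be the fresh input and $R=\lfloor mQ/12\rfloor$. Stop the learner, and count an error, if it attempts more than $R$ reads. By Markov's inequality, this lowers its accuracy by at most $0.1$.

**Independent labels.** Consider an ideal experiment in which all points of $\mathbb F_Q^m$ have independent uniform labels. Say that a *collision* occurs if two distinct points, among $z^*$ and the queried points, have the same key.

Every execution without a collision has the same probability in the real and ideal experiments. In the ideal experiment, the points are independent of $i_1,\dots,i_\kappa$, and two distinct points agree on at most three quarters of the forms. The accuracies in the two experiments therefore differ by at most
$$\binom{N+1}2\Big(\frac34\Big)^\kappa\le\frac12\,2^{\kappa/4}\Big(\frac34\Big)^\kappa<0.01 .$$

In the ideal experiment, the label of $z^*$ is independent of everything the learner sees unless $z^*$ is queried. So the accuracy is at most $1/2+P(z^*\text{ is queried})$.

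**The learner rarely finds $z^*$.** Fix the learner's randomness and the ideal labels. Call a read of $x_{i,a,t}$ *new* if $\lambda_i$ is outside the span of the forms of the earlier reads that returned $1$. The answer to any other read is determined by the earlier answers. A *success* is a new read that returns $1$.

The execution is determined by the positions of its successes in $\{1,\dots,R\}$. Let $l=m/2$, so that $l\le R$. The number of sets of at most $l$ positions is at most $(eR/l)^l\le(Q/2)^l$. There are two cases.

- A given set of $l$ positions contains the first $l$ successes only if $z^*$ satisfies $l$ fixed, linearly independent equations. This has probability $Q^{-l}$.
- A given set of fewer than $l$ positions, taken as the set of all successes, determines all the label queries. These include $z^*$ with probability at most $NQ^{-m}$.

A union bound gives
$$P(z^*\text{ is queried})\le(Q/2)^l\,(N+1)\,Q^{-l}\le2^{\kappa/8-\kappa/2}<0.01 .$$
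The accuracy of the original learner is therefore at most $0.5+0.01+0.01+0.1<2/3$. $\square$
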